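\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\title{Optimal Approximation Bounds for Justified Committee Selection\\ using Attribute Approvals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the selection of $k$ candidates, each described by $d$ attributes, by $n$ voters who approve attribute values. Kagita et al.\ showed that two problems in this model are NP-complete: finding a committee with simple justified representation and the highest approval score, and deciding whether a committee with compound justified representation (CJR) exists. We determine how well both can be approximated in polynomial time, assuming $\mathrm{P}\ne\mathrm{NP}$, when $d$ is fixed and $k$ is part of the input.

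For the first problem the best ratio is exactly $\rho(k,d)=\max_{t\in\{1,\dots,k\}} ktd/(t^2d+k-t)$. A greedy rule attains it, and ratio $\rho(k,d)-\varepsilon$ is NP-hard for every $\varepsilon>0$. For ordinary approval elections this raises the known hardness factor $k^{1/2-\varepsilon}$ to the exact threshold $\rho(k,1)\sim\sqrt{k}/2$.

For the second problem, suppose that a CJR committee exists, and that we may select additional members and need only represent groups of $\alpha n/k$ voters, for a fixed rational $1\le\alpha<d$. Then $\beta k+1$ members suffice, where $\beta=\min_{x\ge0}\{x+\frac d\alpha e^{-(1-1/\alpha)x}\}$, and every smaller constant factor is NP-hard. Relaxing only the quota, or only the size, costs a factor of exactly $d$.
\end{abstract}

\noindent\textbf{Keywords:} multi-winner voting, justified representation, attribute approvals, hardness of approximation

\section{Introduction}

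A committee elected by approval ballots should have a high total approval, and it should not ignore any large group of like-minded voters. The second requirement is formalized by \emph{justified representation} (JR)~\cite{aziz2017}. Each requirement is easy to meet on its own. The difficulty begins when both are imposed, or when the voters must be represented on several attributes of the candidates at once.

Attributes have mostly entered committee selection as constraints. Lang and Skowron~\cite{lang2018} look for a committee that matches target proportions on each attribute, and Celis et al.~\cite{celis2018} maximize a score under quotas. Aziz and Lee~\cite{azizlee} study justified representation when the committee consists of sub-committees. Kagita, Pujari, Padmanabhan and Kumar~\cite{kagita} instead let the voters approve the attribute values themselves. They define \emph{simple justified representation} (SJR), under which a large group with a common value must be represented on some dimension, and \emph{compound justified representation} (CJR), under which it must be represented on the dimension of that value. They show that it is NP-complete to find an SJR committee with the highest approval voting (AV) score or satisfaction approval voting (SAV) score, and to decide whether a CJR committee exists. They prove no approximation bounds.

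More is known for ordinary approval elections, which have $d=1$. Bredereck et al.~\cite{bredereck2019} proved that maximizing the AV score subject to JR is NP-hard. Lackner and Skowron~\cite{lackner2020} gave elections in which proportionality costs a factor of about $\sqrt k/2$ in the score. Elkind et al.~\cite{elkind2024} showed that a greedy rule loses asymptotically no more than this, and that approximating the best JR committee within $k^{1/2-\varepsilon}$ is NP-hard, even when $n=2k$. Brill and Peters~\cite{brill2024} obtained the ratio $k/(2\sqrt k-1)$ together with the stronger axiom EJR+. These results fix the exponent of $k$, but they do not exclude a ratio such as $\sqrt k/\log k$.

Relaxations of the size and of the quota have also been studied for $d=1$. Elkind et al.~\cite{elkind2023} approximate the smallest set of candidates that satisfies the JR condition within a logarithmic factor, and Becker and Frank~\cite{becker2025} show that optimizing the quota is NP-complete. In a related direction, Dong~\cite{dong2026} proved that finding a Pareto optimal JR committee is NP-hard.

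\paragraph{Contributions}
We replace the NP-completeness results of~\cite{kagita} for AV and for CJR by matching upper and lower bounds. The algorithms work for all $k$ and $d$. The NP-hardness results hold for each fixed $d$, with $k$ part of the input.

First, the approximation threshold for the SJR committee with highest AV score is
\begin{equation}\label{eq:rho}
\rho(k,d)=\max_{t\in\{1,\dots,k\}}\frac{ktd}{t^2d+k-t}.
\end{equation}
A greedy rule attains this ratio (Theorem~\ref{thm:avalg}), and improving it by any additive constant is NP-hard (Theorem~\ref{thm:avhard}). Such an improvement is also W[2]-hard in $k$, and under the Strong Exponential Time Hypothesis (SETH) it takes nearly as long as exhaustive search. For $d=1$ this closes the gap left in~\cite{elkind2024,brill2024}, although our instances have many more than $2k$ voters. The lower bound extends to SAV and, for $d=1$, to stronger axioms such as EJR+ and the core.

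Second, we find the optimal trade-off between the quota and the size for CJR. If the quota $n/k$ is multiplied by a fixed rational $\alpha\in[1,d)$, then the threshold for the factor on the committee size is
\begin{equation}\label{eq:beta}
\beta(\alpha,d)=\min_{x\ge0}\Big\{x+\frac d\alpha\,e^{-px}\Big\}=
\begin{cases}
d/\alpha & \text{if } pd\le\alpha,\\
\big(1+\ln(pd/\alpha)\big)/p & \text{otherwise,}
\end{cases}
\qquad p=1-\frac1\alpha .
\end{equation}
Whenever a CJR committee exists, we can meet the relaxed quota with at most $\beta(\alpha,d)k+1$ members (Theorem~\ref{thm:cjralg}). Every smaller constant factor is NP-hard (Theorem~\ref{thm:cjrhard}). For example, the exact quota costs a factor $d$ in the size, whereas for $d\ge4$ the doubled quota costs only $2+2\ln(d/4)$. If the size must remain $k$, the best factor on the quota is $d$.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:jr} defines the representation properties and proves the lower bounds. Section~\ref{sec:greedy} gives the matching algorithms, and Section~\ref{sec:conc} lists what remains open.

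\section{Attribute Approval Voting}\label{sec:model}

We use the model of~\cite{kagita}. There are a set $V$ of $n$ voters and a set $C$ of $m$ candidates. A candidate $c$ has a value $c[j]$ on each dimension $j\in[d]=\{1,\dots,d\}$, and $V_{c[j]}$ is the possibly empty set of voters who approve this value. The domain of a dimension consists of the values that occur among the candidates. A \emph{committee} is a set of exactly $k\le m$ candidates. Table~\ref{tab:not} collects the notation.

An instance has \emph{private values} if no two candidates share a value. Ordinary approval elections are the instances with $d=1$ and private values. All our lower bounds use private values, and our algorithms allow shared values.

\begin{table}[h]
\centering
\caption{Summary of notation}\label{tab:not}
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$q=n/k$ & The quota\\ \hline
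$V_W^j=\bigcup_{c\in W}V_{c[j]}$ & Voters represented by $W\subseteq C$ on dimension $j$\\ \hline
$V_W=\bigcup_j V_W^j$ & Voters represented by $W$ on some dimension\\ \hline
$s(c)=\sum_j|V_{c[j]}|$ & Score of a candidate\\ \hline
$s(W)=\sum_{c\in W}s(c)$ & Score of a set of candidates\\ \hline
$(v,j)\in V\times[d]$ & A \emph{slot}; it is \emph{covered} by $W$ if $v\in V_W^j$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Approval Voting (AV).} The AV score of a committee is the sum of the AV scores of its members, and equals $s(W)/d$. The factor $1/d$ does not affect ratios, so we work with $s$.

\smallskip
\noindent\textbf{Satisfaction Approval Voting (SAV).} A voter who approves $N\ge1$ values in total, of which $N'$ occur in $W$, contributes $N'/\min(N,kd)$ to the SAV score of $W$.

\section{Justified Representation}\label{sec:jr}

A group of at least $q$ unrepresented voters with a common value exists exactly when some value has at least $q$ unrepresented approvers. The two properties of~\cite{kagita} can therefore be written as follows. We apply them to sets $W$ of any size, always with $q=n/k$.

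\begin{Definition}
$W\subseteq C$ provides SJR if $|V_{c[j]}\setminus V_W|<q$ for all $c\in C$ and $j\in[d]$.
\end{Definition}

\begin{Definition}
For $\alpha\ge1$, $W\subseteq C$ provides $\alpha$-CJR if $|V_{c[j]}\setminus V_W^j|<\alpha q$ for all $c\in C$ and $j\in[d]$. CJR is the case $\alpha=1$.
\end{Definition}

Both properties are preserved when candidates are added. CJR implies SJR, and in ordinary approval elections both coincide with JR.

\subsection{Justified Committee with highest (S)AV}

An algorithm has \emph{ratio} $r$ if it returns an SJR committee whose score is at least $1/r$ times the highest score of an SJR committee. We can rewrite~\eqref{eq:rho} as
\begin{equation}\label{eq:inv}
\frac1{\rho(k,d)}=\min_{t\in[k]}\Big(\frac tk+\frac1{td}\Big)-\frac1{kd}.
\end{equation}
Hence $\rho(k,d)\sim\sqrt{kd}/2$ as $k/d\to\infty$, and $\rho(k,d)=kd/(k+d-1)$ for $k\le2d$. Always $\rho(k,d)\le k$. In~\eqref{eq:rho} the numerator exceeds the denominator by $(k-t)(td-1)\ge0$. So for $k\ge2$ the maximum is attained at some $t<k$. Moreover, $\rho(k,d)>1$ exactly when $k\ge3$, or $k=2$ and $d\ge2$, which is the range considered in~\cite{kagita}.

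\subsubsection{Justified committee with highest Approval Voting}

The reduction in~\cite{kagita} uses a block of $q-1$ voters that becomes a full quota together with any uncovered element of a Set Cover instance. We use $k-t$ such blocks, all sharing the same element voters. A single uncovered element then costs $k-t$ seats, and the election behaves like the example of Lackner and Skowron~\cite{lackner2020}.

\begin{Lemma}\label{lem:red}
Let $k\ge2$, $d\ge1$ and $0<\varepsilon<1$, and let $\mathcal S$ be a family of at least $k$ sets with union $U$, where $u=|U|\ge1$. In time polynomial in $u$, $|\mathcal S|$, $d$ and $1/\varepsilon$, one can construct a number $\tau>0$ and an instance with private values, $d$ dimensions, committee size $k$, $n=O(k^2(u+k)/\varepsilon)$ and $m\le|\mathcal S|+ku$, such that the following hold.
\begin{enumerate}
\item If $k$ members of $\mathcal S$ cover $U$, then some SJR committee has score greater than $(\rho(k,d)-\varepsilon)\tau$.
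\item Otherwise every SJR committee has score at most $\tau$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\rho=\rho(k,d)$, let $t<k$ attain the maximum in~\eqref{eq:rho}, and let $q=\lfloor k(u+k)/\varepsilon\rfloor+1$. Note that $q>u$. The voters are the elements of $U$, blocks $P_1,\dots,P_{k-t}$ of $q-1$ voters each, and a set $G$ of $tq-u+k-t$ further voters. There are $kq$ voters, so the quota is $q$. There are two kinds of candidates.
\begin{itemize}
\item For $S\in\mathcal S$, each of the $d$ values of $c_S$ is approved by $G\cup S$.
\item For $i\in[k-t]$ and $v\in U$, the first value of $c_{i,v}$ is approved by $P_i\cup\{v\}$. Its other values have no approvers.
\end{itemize}
Thus $d(tq-u)\le s(c_S)\le d(tq+k)$ and $s(c_{i,v})=q$. Put $\tau=td(tq+k)+(k-t)q$.

Suppose that $k$ sets cover $U$, and let $W^*$ consist of their candidates. Only block voters are unrepresented, and each value has at most $q-1$ of them, so $W^*$ provides SJR. We have $s(W^*)\ge ktdq(1-u/q)$ and $\tau\le(t^2d+k-t)\,q\,(1+k/q)$. Since $\rho\le k$,
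\[
\frac{s(W^*)}{\tau}\ge\rho\,\frac{1-u/q}{1+k/q}\ge\rho-\frac{k(u+k)}{q}>\rho-\varepsilon .
\]

Now suppose that no $k$ sets cover $U$, and let $W$ be an SJR committee. The elements of $U$ represented by any one candidate lie in a single member of $\mathcal S$. Hence some $v\in U$ is unrepresented. For each $i$, the $q$ voters of $P_i\cup\{v\}$ approve a common value, so some voter of $P_i$ is represented. Therefore $W$ contains a candidate of the form $c_{i,v'}$ for each $i\in[k-t]$. These $k-t$ members have score $q$ each, and each of the other $t$ members has score at most $d(tq+k)$. So $s(W)\le\tau$.
\end{proof}

\begin{Theorem}\label{thm:avhard}
Fix $d\ge1$ and $0<\varepsilon<1$. For the SJR committee with highest AV score, ratio $\rho(k,d)-\varepsilon$ cannot be achieved
\begin{enumerate}
\item in polynomial time, unless $\mathrm P=\mathrm{NP}$;
\item in time $f(k)(n+m)^{O(1)}$ for any computable $f$, unless $\mathrm{FPT}=\mathrm W[2]$;
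\item in time $O((n+m)^{k-\delta})$ for any fixed $k\ge3$ and $\delta>0$, unless SETH fails.
\end{enumerate}
Parts 1 and 2 hold even if the ratio is required only for sufficiently large $k$.
\end{Theorem}

\begin{proof}
On the instance of Lemma~\ref{lem:red}, an algorithm with this ratio returns a score above $\tau$ if and only if $k$ sets cover $U$. Set Cover is NP-hard, and it is W[2]-hard with parameter $k$~\cite{downey1999}. Instances with bounded $k$ can be solved by enumeration. This gives parts 1 and 2, and the last sentence.

P\u{a}tra\c{s}cu and Williams~\cite{patrascu2010} proved that SETH fails if, for some $k\ge3$ and $\delta>0$, one can decide in time $O(N^{k-\delta})$ whether an $N$-vertex graph has a dominating set of size $k$. Apply Lemma~\ref{lem:red} to the $N$ closed neighborhoods, listed with repetition. For fixed $k$, $d$ and $\varepsilon$, the instance has $n+m=O(N)$ and is built in time $O(N^2)$. This gives part 3.
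\end{proof}

In an ordinary approval election, $W$ is in the \emph{core}~\cite{aziz2017} if there are no nonempty $T\subseteq C$ and $V'\subseteq V$ with $|V'|\ge|T|q$ such that every voter of $V'$ approves more members of $T$ than of $W$. It provides \emph{EJR+}~\cite{brill2023} if, for each $r\in[k]$, every group of at least $rq$ voters who approve a common candidate outside $W$ contains a voter who approves at least $r$ members of $W$. Each of these axioms implies extended justified representation (EJR), which implies proportional justified representation (PJR), which implies JR.

\begin{Proposition}\label{prop:core}
For ordinary approval elections, Theorem~\ref{thm:avhard} remains true if both the output and the optimum are restricted to committees that satisfy PJR, EJR, EJR+ or the core.
\end{Proposition}

\begin{proof}
Part 2 of Lemma~\ref{lem:red} applies to all these committees. It remains to show that $W^*$ provides EJR+ and is in the core. Every voter of $G$ approves all $k$ members of $W^*$, and every voter of $U$ approves at least one.

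A group of at least $q>u$ approvers of $c_S$ contains a voter of $G$. A group of at least $rq$ approvers of $c_{i,v}$ has $r=1$ and contains $v$. So EJR+ holds.

Suppose that $(T,V')$ violates the core. Then $|T|\le k$, so $V'\cap G=\emptyset$. Let $V'$ meet exactly $b$ blocks. The set $T$ contains a candidate for each of these blocks, so $|T|\ge b$. Also
\[
|T|q\le|V'|\le b(q-1)+|V'\cap U|<(b+1)q .
\]
Hence $|T|=b$, the set $T$ consists of block candidates, and $|V'\cap U|\ge|T|$. Each voter of $V'\cap U$ must approve at least two members of $T$. But $T$ receives only $|T|$ approvals from $U$, a contradiction.
\end{proof}

The rule of Brill and Peters~\cite[Theorem~9]{brill2024} provides EJR+ and has ratio $k/(2\sqrt k-1)$. By~\eqref{eq:inv} with $t=\lceil\sqrt k\rceil$, this is $\rho(k,1)+O(k^{-1/2})$, and it equals $\rho(k,1)$ when $k$ is a square. Their rule is therefore optimal for PJR, EJR and EJR+ up to this vanishing additive term.

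\subsubsection{Justified committee with highest SAV}

\begin{Proposition}\label{prop:sav}
Theorem~\ref{thm:avhard} also holds for the SJR committee with highest SAV score.
\end{Proposition}

\begin{proof}
In Lemma~\ref{lem:red}, replace every candidate by $kd$ copies with private values and the same approvers. The proofs of both parts are unaffected. Every voter now approves at least $kd$ values, so the SAV score of each committee $W$ is $s(W)/(kd)$.
\end{proof}

\subsection{Compound Justified Representation}

By~\eqref{eq:beta}, we have $1<\beta(\alpha,d)\le d/\alpha$ whenever $1\le\alpha<d$.

\begin{Theorem}\label{thm:cjrhard}
Fix $d\ge2$, a rational $\alpha$ with $1\le\alpha<d$, and $\gamma$ with $1\le\gamma<\beta(\alpha,d)$. It is NP-hard to distinguish the following cases:
\begin{enumerate}
\item some committee provides CJR;
\item no set of at most $\gamma k$ candidates provides $\alpha$-CJR.
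\end{enumerate}
For $\gamma=1$ this holds even if, in the first case, the committee represents every voter on every dimension.
\end{Theorem}

The proof takes the product of two gadgets. The first makes it hard to cover slots without waste. The second ensures that every constant fraction of unrepresented voters contains a group with a common value.

\smallskip
\noindent\textbf{Label Cover.} An instance consists of a bipartite graph $(A,B,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{ab}:\Sigma\to\Gamma$ for each edge $ab$. A labeling $\lambda$ gives labels from $\Sigma$ to $A$ and from $\Gamma$ to $B$. It satisfies $ab$ if $\pi_{ab}(\lambda(a))=\lambda(b)$. We use the following standard consequence of the PCP theorem~\cite{arora1998}, Feige's regular version of 3SAT~\cite{feige1998}, and parallel repetition~\cite{raz1998}.

\begin{quote}
For every $\eta>0$ there are constant-size alphabets $\Sigma,\Gamma$ and constants $\Delta_A,\Delta_B$ such that, on graphs with all degrees in $A$ equal to $\Delta_A$ and all degrees in $B$ equal to $\Delta_B$, it is NP-hard to distinguish \emph{yes-instances}, in which some labeling satisfies all edges, from \emph{no-instances}, in which every labeling satisfies at most an $\eta$ fraction of the edges.
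\end{quote}

\noindent\textbf{Constants.} Recall that $p=1-1/\alpha$. The construction has two rational parameters, $0<\theta\le1/(4\alpha)$ and $\mu\in[p+4\theta,1]$, which are set at the end. The other constants are chosen in the following order.
\begin{itemize}
\item $R$ is a positive integer such that $\mu R$ is an integer.
\item $h\ge1/\theta$ is an integer with $(1-1/h)^{hx}\ge e^{-x}-\theta/3$ for all $0\le x\le\ln(1/\theta)$.
\item $M\ge\max\{\theta^{-3},\,3h\ln(1/\theta)/\theta\}$.
\item $\eta>0$ satisfies $h^2M^2\eta\le\theta^h/3$. This fixes $\Sigma,\Gamma,\Delta_A,\Delta_B$.
\item $K$ is a multiple of $d$ such that, with
\[
L=Kh^{|\Gamma|}\Delta_A\Delta_B^{h-1}\qquad\text{and}\qquad \ell=\frac{\alpha L}{d\mu},
\]
the number $\ell$ is an integer multiple of $h$ and $\ell\ge hR^{|\Sigma|}/\theta$.
\end{itemize}
Take a Label Cover instance for this $\eta$. By taking disjoint copies, assume that $|A|\ge\theta^{-2}$.

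A \emph{star} is a tuple $(b;a_1,\dots,a_h)$ in which $b\in B$ and the $a_i$ are neighbors of $b$, not necessarily distinct. In a uniformly random star, $b$ is uniform, the $a_i$ are independent given $b$, and each $a_i$ is uniform in $A$. Given lists $\Lambda_a\subseteq\Sigma$ for $a\in A$, a star is \emph{separated} if the $h$ sets $\pi_{a_ib}(\Lambda_{a_i})$ are pairwise disjoint.

\begin{Lemma}\label{lem:lists}
In a no-instance, if all lists have size at most $M$, then at most a $\theta^h/3$ fraction of the stars are not separated.
\end{Lemma}

\begin{proof}
Label each $a$ by a uniform element of $\Lambda_a$. Independently, for each $b$, choose a uniform neighbor $a'$ and a fresh uniform element of $\Lambda_{a'}$, and label $b$ by its image under $\pi_{a'b}$. Use an arbitrary label whenever a list is empty. The expected fraction of satisfied edges is at least
\[
M^{-2}\Pr\big[\pi_{ab}(\Lambda_a)\cap\pi_{a'b}(\Lambda_{a'})\ne\emptyset\big],
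\]
where $a$ and $a'$ are independent uniform neighbors of a uniform $b$. So this probability is at most $M^2\eta$. A union bound over the pairs of positions in a star gives $h^2M^2\eta\le\theta^h/3$.
\end{proof}

\noindent\textbf{The covering gadget.} This is Feige's partition system construction~\cite{feige1998}, with a bound for every budget as in~\cite{feige2004}. We include the proof for completeness. Let $U$ consist of all triples of a star, a map $\varphi:\Gamma\to[h]$, and a \emph{copy number} $\kappa\in[K]$. For $a\in A$ and $\sigma\in\Sigma$, let
\[
S_{a,\sigma}=\big\{((b;a_1,\dots,a_h),\varphi,\kappa)\in U:\ a_i=a\text{ and }\varphi(\pi_{ab}(\sigma))=i\text{ for some }i\big\}.
\]
There are $|A|\Delta_A\Delta_B^{h-1}$ stars, so $|U|=L|A|$. There are $h\Delta_A\Delta_B^{h-1}$ pairs of a star and a position $i$ with $a_i=a$, and each contributes its own $Kh^{|\Gamma|-1}$ elements to $S_{a,\sigma}$. So $|S_{a,\sigma}|=L$.

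\begin{Lemma}\label{lem:cover}
If $\lambda$ satisfies all edges, then the sets $S_{a,\lambda(a)}$, $a\in A$, cover $U$. In a no-instance, for every $x\ge0$, any $x|A|$ of the sets $S_{a,\sigma}$ leave at least an $e^{-x}-\theta$ fraction of $U$ uncovered.
\end{Lemma}

\begin{proof}
For the first claim, an element with star $(b;a_1,\dots,a_h)$ and map $\varphi$ lies in $S_{a_i,\lambda(a_i)}$ for $i=\varphi(\lambda(b))$.

For the second claim we may assume that $x\le\ln(1/\theta)$. Let $\Lambda_a$ contain the labels $\sigma$ for which $S_{a,\sigma}$ is chosen. The average list size is $x$. By Markov's inequality, at most an $hx/M\le\theta/3$ fraction of the stars contain a vertex whose list is longer than $M$. Apply Lemma~\ref{lem:lists} with the long lists replaced by empty ones. It follows that all but a $2\theta/3$ fraction of the stars are separated for the original lists.

An element is uncovered exactly when, for each $i$, its map $\varphi$ avoids the value $i$ on $\pi_{a_ib}(\Lambda_{a_i})$. In a separated star these conditions concern distinct coordinates of $\varphi$. They therefore hold for at least a $(1-1/h)^{\sum_i|\Lambda_{a_i}|}$ fraction of the maps. The exponent has mean $hx$ over all stars. By Jensen's inequality, the uncovered fraction is at least $(1-1/h)^{hx}-2\theta/3\ge e^{-x}-\theta$.
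\end{proof}

\noindent\textbf{The voters and their groups.} The second gadget uses biased long codes, as in hardness proofs for hypergraph vertex cover~\cite{dinur2005}. Guruswami and Lee~\cite{guruswami2018} prove a related and sharper result on almost balanced hypergraphs. The version we need has an elementary proof.

Let $Y=A\times[R]^\Sigma$, and let the set of voters be $V=U\times Y$. The voter $(u,(a,\xi))$ has \emph{vertex} $a$ and \emph{type} $\xi$. A label $\sigma\in\Sigma$ \emph{marks} this voter if $\xi(\sigma)\le\mu R$. A labeling $\lambda$ marks the voter if $\lambda(a)$ does.

A set $H$ of exactly $\ell$ voters is \emph{safe} if there is a $b\in B$ with the following two properties.
\begin{itemize}
\item The vertex of every voter of $H$ is a neighbor of $b$.
\item Every labeling $\lambda$ of the neighbors of $b$ for which all the labels $\pi_{ab}(\lambda(a))$ are equal marks more than $p\ell$ voters of $H$.
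\end{itemize}
Since $\ell$, $|\Sigma|$ and $\Delta_B$ are constants, all safe sets can be listed in polynomial time.

\begin{Lemma}\label{lem:safe}
In a no-instance, every $X\subseteq V$ with $|X|\ge2\theta|V|$ contains a safe set.
\end{Lemma}

\begin{proof}
Let $V(a)$ be the set of voters with vertex $a$, and let $X_a=X\cap V(a)$. Call $a$ \emph{dense} if $|X_a|\ge\theta|V(a)|$. At least a $\theta$ fraction of $A$ is dense. For dense $a$, let $\Lambda_a$ contain the labels that mark less than a $\mu-\theta$ fraction of $X_a$. For the other vertices let $\Lambda_a=\emptyset$.

We first bound the size of a nonempty list $\Lambda_a$. For a uniform voter of $V(a)$, the events of being marked by the different labels are independent, and each has probability $\mu$. Let $F$ be the fraction of labels in $\Lambda_a$ that mark this voter. Then $\mathbb E[(F-\mu)^2]\le1/|\Lambda_a|$. The voter lies in $X_a$ with probability at least $\theta$, and conditioned on this, the mean of $F$ is less than $\mu-\theta$. Hence $\mathbb E[(F-\mu)^2]\ge\theta^3$, and $|\Lambda_a|\le\theta^{-3}\le M$.

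The fraction of dense neighbors of a uniform $b$ has mean at least $\theta$. By Jensen's inequality, at least a $\theta^h$ fraction of the stars have all $a_i$ dense. By Lemma~\ref{lem:lists}, one of these stars, say $(b;a_1,\dots,a_h)$, is separated.

For dense $a$ we have $|X_a|\ge\theta|U|=\theta L|A|\ge L/\theta\ge\ell$, where the last step uses $\alpha\le d$ and $\mu\ge\theta$. Let $f_a(\xi)$ be the fraction of $X_a$ that has type $\xi$. Choose disjoint sets $H_i\subseteq X_{a_i}$, $i\in[h]$, of size $\ell/h$, such that $H_i$ has at least $\lfloor f_{a_i}(\xi)\ell/h\rfloor$ voters of each type $\xi$. This is possible even if vertices repeat. Indeed, the total demand for type $\xi$ in $X_a$ is at most $f_a(\xi)\ell\le f_a(\xi)|X_a|$, and the remaining places can be filled because $|X_a|\ge\ell$. Every label outside $\Lambda_{a_i}$ marks at least $(\mu-\theta)\ell/h-R^{|\Sigma|}$ voters of $H_i$.

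Let $H=\bigcup_iH_i$, and let $\lambda$ label the neighbors of $b$ so that all $\pi_{ab}(\lambda(a))$ are equal. Since the star is separated, $\lambda(a_i)\in\Lambda_{a_i}$ for at most one $i$. The number of marked voters of $H$ is thus at least
\[
\Big(1-\frac1h\Big)(\mu-\theta)\ell-hR^{|\Sigma|}\ge(\mu-3\theta)\ell>p\ell .
\]
So $H$ is safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cjrhard}]
The election has the $n=L|A||Y|$ voters above and committee size $k=d\mu|A||Y|$, which is an integer. Thus $q=L/(d\mu)$ and $\ell=\alpha q$. All values are private, and there are two kinds of candidates.
\begin{itemize}
\item There is a \emph{cover candidate} $(a,\sigma,w,i)$ for all $a\in A$, $\sigma\in\Sigma$, $w\in Y$ and $i\in[d]$. Its $j$-th value is approved by the voters $(u,w)$ such that $u\in S_{a,\sigma}$ and the copy number of $u$ is congruent to $i+j$ modulo $d$. Each such value has $L/d=\mu q$ approvers.
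\item There is a \emph{group candidate} $(H,j)$ for each safe set $H$ and each $j\in[d]$. Its $j$-th value is approved by $H$. Its other values have no approvers.
\end{itemize}
The construction takes polynomial time.

For $w\in Y$ and $i\in[d]$, let the \emph{layer} $(w,i)$ consist of the slots $((u,w),j)$ in which the copy number of $u$ is congruent to $i+j$ modulo $d$. The $d|Y|$ layers partition the slots. Each layer has exactly one slot for each $u\in U$, so it is a copy of $U$. The candidate $(a,\sigma,w,i)$ covers exactly the copy of $S_{a,\sigma}$ in layer $(w,i)$.

\emph{Yes-instances.} Let $\lambda$ satisfy all edges, and let $Z=\{(a,\xi)\in Y:\xi(\lambda(a))\le\mu R\}$. Then $|Z|=\mu|Y|$, so
\[
W=\{(a,\lambda(a),w,i):a\in A,\ w\in Z,\ i\in[d]\}
\]
has exactly $k$ members. By Lemma~\ref{lem:cover} it covers every layer $(w,i)$ with $w\in Z$. Hence every voter marked by $\lambda$ is represented on every dimension. If $\mu=1$, all voters are marked, and CJR holds. If $\mu<1$, each value of a cover candidate has fewer than $q$ approvers, and each safe set has fewer than $(1-p)\ell=q$ unmarked voters. Again CJR holds.

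\emph{No-instances.} Let $W$ provide $\alpha$-CJR, and let it have $xk$ cover candidates and $x'k$ group candidates. The average number of cover candidates per layer is $xk/(d|Y|)=\mu x|A|$. By Lemma~\ref{lem:cover} in each layer and Jensen's inequality, the cover candidates leave at least $(e^{-\mu x}-\theta)dn$ slots uncovered. The group candidates cover at most $x'k\ell=x'\alpha n$ slots.

On each dimension $j$, fewer than $2\theta n$ voters are unrepresented. Otherwise they would contain a safe set $H$ by Lemma~\ref{lem:safe}, and the $j$-th value of $(H,j)$ would violate $\alpha$-CJR. Therefore $(e^{-\mu x}-\theta)dn-x'\alpha n<2\theta dn$, which gives
\begin{equation}\label{eq:no}
\frac{|W|}{k}=x+x'>x+\frac d\alpha\,e^{-\mu x}-3d\theta .
\end{equation}

\emph{Choice of $\theta$ and $\mu$.} Take $\mu=p+4\theta$, with $\theta$ so small that $7d^2\theta<\beta(\alpha,d)-\gamma$. If $x\ge d$, then $|W|/k\ge d>\gamma$. Otherwise $e^{-\mu x}\ge e^{-px}-4\theta d$, and~\eqref{eq:no} gives $|W|/k>\beta(\alpha,d)-7d^2\theta>\gamma$.

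For the last sentence of the theorem, take instead $\mu=1$ and $3d\theta<\ln(d/\alpha)$. Since $\frac d\alpha e^{-x}\ge1+\ln(d/\alpha)-x$, inequality~\eqref{eq:no} gives $|W|>k$.
\end{proof}

\section{Attribute Level Greedy Rules}\label{sec:greedy}

Both algorithms choose some initial candidates and then remove violations one at a time, as Greedy Approval Voting does~\cite{aziz2017,kagita}.

Algorithm~\ref{alg:av} starts with a candidate of highest total score. It is an attribute level version of the greedy rule of Elkind et al.~\cite{elkind2024}. The final calculation in its analysis follows Brill and Peters~\cite[Theorem~9]{brill2024}. For $d=1$ the bound $\rho(k,1)$ can be read off their proof, so in that case our contribution is the lower bound only.

\begin{algorithm}[h]
\caption{Greedy rule for SJR with high AV score}\label{alg:av}
Order the candidates so that $s(c_1)\ge s(c_2)\ge\dots\ge s(c_m)$, and set $W\leftarrow\{c_1\}$\;
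\While{$|V_{c[j]}\setminus V_W|\ge q$ for some $c\in C$ and $j\in[d]$}{
  $W\leftarrow W\cup\{c\}$\;
}
Add to $W$ the first $k-|W|$ candidates of $C\setminus W$\;
\end{algorithm}

\begin{Theorem}\label{thm:avalg}
For all $k$ and $d$, Algorithm~\ref{alg:av} returns in polynomial time an SJR committee whose score is at least $1/\rho(k,d)$ times the highest score of any committee.
\end{Theorem}

\begin{proof}
The case $s(c_1)=0$ is trivial. Otherwise let $t=\lceil s(c_1)/(dq)\rceil$. Since $s(c_1)\le dn$, we have $t\in[k]$. The candidate $c_1$ represents at least $s(c_1)/d>(t-1)q$ voters. Each iteration of the loop represents at least $q$ new voters out of $kq$, so there are at most $k-t$ iterations. After the loop, $W$ provides SJR and $|W|\le k-t+1$. The last line therefore adds at least $t-1$ candidates, and the final committee contains $c_1,\dots,c_t$.

If $W=\{c_1,\dots,c_k\}$, we are done. Otherwise let $c_{i+1}$ be the first candidate outside $W$, so that $t\le i<k$, and let $s_*=s(c_{i+1})$. The $k-i$ members of $W$ that come after $c_{i+1}$ were added in the loop, so each has score at least $q$. Hence $q\le s_*\le s(c_1)\le tdq$. With $P=s(\{c_1,\dots,c_i\})\ge is_*$, we obtain
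\[
\frac{s(W)}{s(\{c_1,\dots,c_k\})}\ge\frac{P+(k-i)q}{P+(k-i)s_*}\ge\frac{is_*+(k-i)q}{ks_*}\ge\frac{ts_*+(k-t)q}{ks_*}\ge\frac tk+\frac{k-t}{ktd}.
\]
The second and third inequalities use $q\le s_*$. The last expression is at least $1/\rho(k,d)$.
\end{proof}

For CJR the initial candidates come from a linear program. Rounding such a program and then repairing the violated constraints is a standard method for covering problems~\cite{srinivasan2001}. The choice of weights below is what makes the bound match Theorem~\ref{thm:cjrhard}. The program has variables $y_c,z_{v,j}\in[0,1]$ and constraints
\begin{equation}\label{eq:lp}
\sum_{c\in C}y_c=k,\qquad
z_{v,j}\le\sum_{c:\,v\in V_{c[j]}}y_c\quad\forall v,j,\qquad
\sum_{v\in V_{c[j]}}(1-z_{v,j})\le q\quad\forall c,j .
\end{equation}
Given a solution and a number $x\ge0$, give the slot $(v,j)$ the weight
\[
\omega_{v,j}=\max\{0,\ 1+x(z_{v,j}-p)\},
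\]
and let $\Phi_x(W)$ be the total weight of the slots not covered by $W$.

\begin{algorithm}[h]
\caption{Greedy rule for $\alpha$-CJR}\label{alg:cjr}
Solve~\eqref{eq:lp}, and if it is infeasible, report that no CJR committee exists and stop\;
\For{$r=0,1,\dots,dk$}{
  Set $x\leftarrow r/k$, and find $W$ with $|W|\le r$ and $\Phi_x(W)\le dn\,e^{-px}$\;
  \While{$|V_{c[j]}\setminus V_W^j|\ge\alpha q$ for some $c\in C$ and $j\in[d]$}{
    $W\leftarrow W\cup\{c\}$\;
  }
  Record $W$\;
}
Return a smallest recorded set\;
\end{algorithm}

\begin{Theorem}\label{thm:cjralg}
For all $k$ and $d$ and every rational $\alpha\ge1$, Algorithm~\ref{alg:cjr} can be implemented in deterministic polynomial time. It either correctly reports that no CJR committee exists, or returns a set of at most $\beta(\alpha,d)k+1$ candidates that provides $\alpha$-CJR.
\end{Theorem}

\begin{proof}
The indicator vectors of a CJR committee and of its covered slots satisfy~\eqref{eq:lp}. So a report of infeasibility is correct. Let $(y,z)$ be a solution, and fix $r$ and $x=r/k$.

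Draw $r$ candidates independently, choosing $c$ with probability $y_c/k$ in each draw. The slot $(v,j)$ stays uncovered with probability at most $(1-z_{v,j}/k)^r\le e^{-xz_{v,j}}$. Also $\omega_{v,j}\le e^{x(z_{v,j}-p)}$. Hence the expectation of $\Phi_x$ is at most $dn\,e^{-px}$.

Given the first $i$ draws, the conditional expectation is the sum, over the slots that are still uncovered, of
\[
\omega_{v,j}\Big(1-\sum_{c:\,v\in V_{c[j]}}y_c/k\Big)^{r-i}.
\]
This rational number can be computed in polynomial time. Fixing each draw in turn so as to minimize it gives the required initial set.

Consider an iteration of the inner loop, and let $H=V_{c[j]}\setminus V_W^j$, so that $|H|\ge\alpha q$. Adding $c$ covers the slots $(v,j)$ with $v\in H$. Since $1-p=1/\alpha$, the last constraint of~\eqref{eq:lp} shows that $\Phi_x$ decreases by at least
\[
\sum_{v\in H}\omega_{v,j}\ge|H|\Big(1+\frac x\alpha\Big)-x\sum_{v\in H}(1-z_{v,j})\ge\alpha q+xq-xq=\alpha q .
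\]
As $\Phi_x\ge0$, there are at most $dn\,e^{-px}/(\alpha q)$ iterations. The recorded set thus provides $\alpha$-CJR and has at most $k(x+\frac d\alpha e^{-px})$ members.

Let $x^*$ attain the minimum in~\eqref{eq:beta}. Then $x^*\le\beta(\alpha,d)\le d$, so the algorithm tries $r=\lceil kx^*\rceil$. For this $r$ the size is at most $\beta(\alpha,d)k+1$.
\end{proof}

The two ends of the trade-off need neither the linear program nor the extra member.

\begin{Proposition}\label{prop:ends}
Every instance has a committee that provides $d$-CJR, and a set of at most $dk$ candidates that provides CJR. Both can be found in polynomial time. For fixed $d\ge2$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm replaces either factor $d$ by a smaller constant, even on instances that have a CJR committee.
\end{Proposition}

\begin{proof}
Run the inner loop of Algorithm~\ref{alg:cjr} from $W=\emptyset$. Each iteration newly covers at least $\alpha q$ of the $dkq$ slots, so it selects at most $dk/\alpha$ candidates. Take $\alpha=d$ and fill the remaining seats arbitrarily, or take $\alpha=1$. The lower bounds are the cases $\gamma=1$ and $\alpha=1$ of Theorem~\ref{thm:cjrhard}, since $\beta(1,d)=d$.
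\end{proof}

\section{Conclusions and Discussion}\label{sec:conc}

Assuming $\mathrm P\ne\mathrm{NP}$, we have determined the approximability of the SJR committee with highest AV score, and of CJR, for every fixed number of attributes. For the first problem, the guarantee $\rho(k,d)$ of a simple greedy rule against the unconstrained optimum cannot be improved even when the benchmark is lowered to the best justified committee. For the second, the exact quota forces a factor $d$ in the size, while any fixed slack in the quota reduces this factor to $\Theta(\log d)$.

Three questions remain open. For SAV we proved only the lower bound $\rho(k,d)$, and we do not know the exact threshold. Our reduction for AV needs many voters per seat, so for $n=2k$ it does not improve the bound $k^{1/2-\varepsilon}$ of~\cite{elkind2024}. Finally, our hard instances have private values and hence large domains. Better guarantees may be possible when every dimension has only a few values.

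\end{document}
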